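# Oblivious path decompositions and the strength of single-resource cuts for resource constrained shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting planes for the resource constrained shortest path problem (RCSPP) are usually derived from one resource at a time. We show that such cuts control all resources simultaneously, up to a polylogarithmic factor in the resource bounds. Consider $n$ nodes, $m$ non-negative resources and non-negative costs. Delete the arcs that alone exceed a bound, and add to the LP relaxation the generalized capacity inequalities for each resource and for the number of arcs. Then every fractional solution can be rounded to a path that costs at most $1+\varepsilon$ times as much and exceeds the bounds by a factor $O(\log^6 n\cdot\log(2m/\varepsilon))$. Up to a power of $\log n$, no family of single-resource cuts does better in the worst case, whereas the precedence inequalities from the literature leave a factor $\Omega(\sqrt n)$. The rounding never looks at the resources. It rests on a decomposition theorem: every unit flow in an acyclic graph has one path decomposition that is nearly optimal, with exponential tails, for every non-negative length function.

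*Keywords:* Resource constrained shortest path, Integer programming, Integrality gap, Flow decomposition, Randomized rounding

## 1. Introduction

An instance of the resource constrained shortest path problem (RCSPP) consists of a directed graph $G=(V,E)$ with $n$ nodes, distinct nodes $s$ and $t$, arc costs $c$, and $m$ resources. Resource $r$ has arc weights $w^r\ge 0$ and a bound $W^r>0$. We seek a cheapest elementary $s-t$ path $P$ with $w^r(P)\le W^r$ for all $r$. The standard LP relaxation is

$$\min\ \sum_{e\in E}c_ex_e \tag{1}$$

$$\text{s.t.}\quad x(\delta^{out}(v))-x(\delta^{in}(v))=\begin{cases}1&v=s\\ -1&v=t\\ 0&\text{otherwise,}\end{cases}\qquad x\ge 0, \tag{2}$$

$$\sum_{e\in E}w^r_ex_e\le W^r,\qquad r=1,\dots,m. \tag{3}$$

With several resources, this LP may be feasible although no path comes close to the bounds. Call an elementary $s-t$ path *$\Delta$-feasible* if $w^r(P)\le\Delta W^r$ for all $r$. We measure a relaxation by the least $\Delta$ for which its solutions can be rounded to $\Delta$-feasible paths of nearly the same cost. Under standard complexity assumptions, no polynomial time method achieves $\Delta=\log^{1-\epsilon}m$ for a fixed $\epsilon>0$ [11]. For (1)–(3), $\Delta$ can be $\Omega(\sqrt n)$ [12].

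Exact methods for RCSPP use node labeling, path ranking, Lagrangian relaxation or cutting planes, see [5, 9]. In the last group, Garcia [5] introduced cut precedence and subpath precedence inequalities, and Horváth and Kis [8] extended them to pairs of arcs. Jepsen et al. [10] proposed generalized capacity inequalities, which helped little in their experiments. In its basic form, each of these inequalities is derived from a single resource.

It is not clear that cuts of this kind can close the gap. At best they ensure that for each $r$ the flow $x$ decomposes into paths respecting resource $r$. These $m$ decompositions may be unrelated, and we need one path that is good for all resources.

**Our results.** We show that one decomposition can replace all of them.

- Let $x$ be a unit $s-t$ flow in an acyclic graph. We construct a decomposition of $x$, depending on $x$ only, with the following property. If $w\ge0$ and *some* decomposition of $x$ uses only paths of $w$-length at most $W$, then ours sends at most $2\exp(-\lambda)$ of the flow along paths longer than $\lambda\cdot O(\log^6n)\cdot W$. It suffices that $x$ satisfies the capacity inequalities of $(w,W)$ and uses no arc longer than $W$. Graphs with cycles are covered under one further valid condition (Theorem 1).
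- Consequently, the capacity inequalities give $\Delta=O(\log^6n\cdot\log(2m/\varepsilon))$ with a factor $1+\varepsilon$ in cost, for non-negative costs (Theorem 2). They involve only the arc variables, and are separated by one minimum cut computation per resource. The rounding takes expected time polynomial in the input size and $1/\varepsilon$.
- With the precedence inequalities of [5] and their extensions in [8], $\Delta$ remains $\Omega(\sqrt n)$ (Proposition 6). With *all* valid single-resource inequalities, it is still $\Omega(\log m/\log n)$ and $\Omega(\log(1/\varepsilon))$ on suitable instances (Examples 2 and 3).

**Structure of the paper.** Section 2 recalls the inequalities and the known rounding methods. The decomposition theorem is proved in Section 3. Section 4 applies it and gives the lower bounds, and Section 5 concludes.

**Notation.** We write $e=(i,j)$ for an arc with tail $i$ and head $j$. The arcs leaving, entering and spanned by $S\subseteq V$ form $\delta^{out}(S)$, $\delta^{in}(S)$ and $\gamma(S)$. A vector evaluated on a set means the sum of its entries there. For a node vector $\beta$ let $|\beta|=\beta(V)$. Products of node vectors are taken entrywise, $\chi_u$ is the unit vector of node $u$, and $a_+=\max\{a,0\}$.

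Let $d_y(v)=y(\delta^{out}(v))$. For a *supply* $\alpha\ge0$ and a *demand* $\beta\ge0$, an *$(\alpha,\beta)$-flow* is a vector $y\in\mathbb R^E_+$ with
$$d_y(v)+\beta(v)=y(\delta^{in}(v))+\alpha(v),\qquad v\in V.$$

We assume that $G$ has no loops, no arc leaves $t$, and every node is reachable from $s$. In an RCSPP instance, arcs with $w^r_e>W^r$ for some $r$ are deleted beforehand.

## 2. Preliminaries and related work

### 2.1. Capacity inequalities

For weights $w\ge0$ and a bound $W>0$, the *capacity inequalities* are

$$\sum_{e:\ tail(e)\in S}w_ex_e\le W\,x(\delta^{out}(S)),\qquad S\subseteq V\setminus\{t\}. \tag{4}$$

They are the version for arc weights of the inequalities in [10]. We say that a unit $s-t$ flow $x$ *fits* $(w,W)$ if it satisfies (4) and $w_e\le W$ whenever $x_e>0$. The set $S=V\setminus\{t\}$ gives $w\cdot x\le W$, so (4) is equivalent to

$$\sum_{e:\ tail(e)\in S}w_ex_e\le W\big(x(\delta^{out}(S))+\chi_t(S)\big),\qquad S\subseteq V. \tag{5}$$

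We use the max-flow min-cut theorem in the following form. Given $y,\beta,\mu\ge0$, there is a $(\mu,\nu)$-flow $z$ with $z\le y$ and $\nu\le\beta$ if and only if

$$\mu(S)\le y(\delta^{out}(S))+\beta(S),\qquad S\subseteq V. \tag{6}$$

The next facts are standard for single-commodity flow formulations [6, 7].

**Proposition 1.** *Every convex combination of elementary $s-t$ paths with $w(P)\le W$ fits $(w,W)$. The inequalities (4) can be separated by one minimum cut computation, and have an extended formulation of size $O(|E|)$.*

*Proof.* A path that visits $S\subseteq V\setminus\{t\}$ must leave it, which gives the first claim. For the rest, note that (5) is (6) with $\mu(v)=\sum_{e\in\delta^{out}(v)}w_ex_e$, $y=Wx$ and $\beta=W\chi_t$. □

An elementary path has fewer than $n$ arcs, so we may add a resource $0$ with $w^0\equiv1$ and $W^0=n$. The *capacity relaxation* consists of (2) and the inequalities (4) for $r=0,\dots,m$. In an acyclic graph every unit $s-t$ flow fits $(w^0,W^0)$, by Proposition 1.

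### 2.2. Precedence inequalities

We need these inequalities only for acyclic graphs. Call a set of arcs *extendable* if for each $r$ it lies on some $s-t$ path that respects resource $r$. The inequalities of Garcia [5], including the strengthened versions in [8, Section 2.4], have the form

$$x(B)\le x(F), \tag{7}$$

where $B\subseteq\delta^{in}(head(e))$ for some arc $e$, and $F$ is as follows.

- *Cut precedence*, which includes node precedence. A set $S$ contains $s$ and $head(e)$ but not $t$. Then $F$ contains every $e'\in\delta^{out}(S)$ that can follow $e$ on a path and for which $\{e,e'\}$ is extendable.
- *Subpath precedence.* A non-extendable path $\pi$ starts with $e$. Then $F$ contains every arc that leaves $\pi$ at an inner node and is extendable together with the preceding part of $\pi$.

Each class has a reverse version, obtained by reversing all arcs. The inequalities of Horváth and Kis [8] have the form

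$$x_{e_1}+x_{e_2}-1\le x(F) \tag{8}$$

for suitable sets $F$. We also allow each variable on the left to be replaced by a sum over arcs with a common head or a common tail other than $s$ and $t$.

### 2.3. Rounding methods

Kasperski and Zieliński [12] round (2)–(3) with $\Delta=O(\sqrt{n\log m/\log\log m})$. Li et al. [13] reach $O(\log n\log m)$ with an LP of quasi-polynomial size, built on a tree of subproblems. Makarychev et al. [14] treat $\ell_p$ objectives by sum-of-squares relaxations. Bamas et al. [1] obtain polylogarithmic violations in quasi-polynomial time, and violations $O(n^\epsilon)$ in polynomial time, for a class of dynamic programs. A recent paper [17] records that polylogarithmic factors for this path problem are known only in quasi-polynomial time. We know of no earlier subpolynomial bound for the capacity relaxation, or for the intersection of the single-resource polytopes. For packing and covering programs, single-row closures are studied by Bodur et al. [3].

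Our proof borrows several ideas. Losing a small factor on each level of a recursion tree is as in [13]. Preparing one routing for all inputs is in the spirit of oblivious routing [15]. For lattices, the unpredictable paths of Benjamini et al. [2] are a precursor of our decomposition. The drift in Section 3.1 is a discrete analogue of flux-limited diffusion [16], and the two phases in Section 3.3 resemble a lifted Markov chain [4].

## 3. An oblivious decomposition of flows

In this section we prove the following theorem. The weight of a walk counts arcs with multiplicity.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $x$ be a unit $s-t$ flow that fits $(w^0,W^0)$, which is automatic if $G$ is acyclic. Then there is a random $s-t$ walk $Q$, whose distribution depends only on $G$ and $x$, such that*

*(i) each arc $e$ is traversed exactly $x_e$ times in expectation;*

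*(ii) for every $(w,W)$ that $x$ fits and every $\lambda\ge0$,*
$$\Pr\big[w(Q)>\lambda\,C\,W\log^6n\big]\le2\exp(-\lambda).$$

*If $x$ is rational, $Q$ can be sampled in expected polynomial time.*

Together with Proposition 1, this gives a statement about flows alone.

**Corollary 1.** *Let $x$ be a unit $s-t$ flow in an acyclic graph. For $w\ge0$ let $W^*(w)$ be the minimum, over all path decompositions of $x$, of the largest $w$-length of a path used. There is one decomposition of $x$ in which, for all $w\ge0$ and $\lambda\ge0$, the paths longer than $\lambda CW^*(w)\log^6n$ carry at most $2\exp(-\lambda)$ units of flow.*

The usual random walk on $x$ does not have this property.

**Example 1.** Take nodes $(p,k)$ with $p\in\mathbb Z_K$ and $0\le k\le K$, and arcs from $(p,k)$ to $(p\pm1,k+1)$. Join $s$ to the first layer and the last layer to $t$, and let $x$ be uniform in each layer. Resource $p$ charges one unit for leaving a node $(p,k)$ with $k<K$. The $2K$ paths that never change direction decompose $x$, and each uses each resource once.

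By Kolmogorov's inequality, the random walk stays within distance $2\sqrt K$ of its starting position with probability at least $3/4$. It then uses some resource $\Omega(\sqrt K)=\Omega(n^{1/4})$ times.

The plan of the proof is as follows. By (5), a flow whose density with respect to $x$ has small total variation is light for every $(w,W)$ that $x$ fits. We split $x$ recursively into shorter single-source flows of this kind. A small drift makes their densities spread out. Wherever a density still drops, part of the flow is stopped and restarted, and an entropy argument shows that restarts are few.

Throughout the section $x$ is fixed, and

$$H=\lceil\log_2(n+1)\rceil,\qquad\theta=\frac1{4H},\qquad\kappa=\theta^2,\qquad M=\frac2\kappa .$$

Note that $H\ge\max\{2,\ln n\}$, $(1-\theta)^{2H}\ge1/2$ and $(1+\theta)^{2H}\le2$.

### 3.1. Splitting a flow by its sources

We label the flow by the node $a$ where it last started. Below, $f_a(v)$ is the share of label $a$ at node $v$, and $h(v)$ is the amount restarted at $v$.

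**Proposition 2.** *Let $y$ be an $(\alpha,\beta)$-flow. There are $f_a\in[0,1]^V$ and $y^a\in\mathbb R_+^E$, $a\in V$, with $\sum_af_a\equiv1$ and $\sum_ay^a=y$, such that the following hold for*
$$h_a(v)=\kappa\sum_{e=(v,j)}y_e\big(f_a(v)-f_a(j)\big)_+,\qquad h=\sum_ah_a.$$

*(a) $(1-\theta)f_a(i)y_e\le y^a_e\le(1+\theta)f_a(i)y_e$ for every arc $e=(i,j)$.*

*(b) $y^a$ is a flow with supply $(\alpha(a)+h(a))\chi_a$ and demand $\beta f_a+h_a$.*

*(c) $h(S)\le y(\delta^{out}(S))+\beta(S)+d_y(S)/n$ for every $S\subseteq V$.*

*Proof.* Consider the pairs $(f,\xi)$ in which $(f_a(v))_{a\in V}$ is a probability vector for each $v$, and $\xi_a(e)\in[0,1]$ for all $a$ and $e$. They form a compact convex set. For $e=(i,j)$ put
$$\bar\xi(e)=\sum_af_a(i)\xi_a(e),\qquad y^a_e=y_ef_a(i)\big(1+\theta(\xi_a(e)-\bar\xi(e))\big).$$
Then (a) holds and $\sum_ay^a=y$. Let
$$out_a(v)=d_{y^a}(v)+\beta(v)f_a(v)+h_a(v),\qquad in_a(v)=y^a(\delta^{in}(v))+\chi_a(v)(\alpha(v)+h(v)).$$
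We have $\sum_a in_a(v)=\sum_a out_a(v)$. Also $out_a(v)\le Lf_a(v)$, where $L=1+\max_v(3d_y(v)+\beta(v))$.

Replace $f_a(v)$ by $f_a(v)+(in_a(v)-out_a(v))/L$, and replace $\xi_a(e)$ by the point of $[0,1]$ nearest to $\xi_a(e)+f_a(i)-f_a(j)$. This maps our set continuously into itself, so Brouwer's theorem gives a fixed point. There $in_a=out_a$, which is (b). Moreover,
$$\xi_a(e)\big(f_a(i)-f_a(j)\big)=\big(f_a(i)-f_a(j)\big)_+=:q_a(e).$$
Let $q(e)=\sum_aq_a(e)\le1$.

To prove (c), let $\psi_a(v)=\ln(1/f_a(v))$ if $f_a(v)>0$, and $\psi_a(v)=0$ otherwise. We claim that for every $e=(i,j)$,
$$y^a_e\big(\psi_a(j)-\psi_a(i)\big)\ge y_e\big(1+\theta(\xi_a(e)-\bar\xi(e))\big)\big(f_a(i)-f_a(j)\big).$$
If $y_ef_a(i)=0$, the left side is zero and the right side is not positive. Otherwise $y^a_e>0$, so $out_a(j)=in_a(j)>0$ and $f_a(j)>0$. The claim then follows from $\ln b\ge1-1/b$. Summing over $a$ and using $\sum_a(f_a(i)-f_a(j))=0$, we get

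$$\sum_ay^a_e\big(\psi_a(j)-\psi_a(i)\big)\ge\theta\,y_e\,q(e). \tag{9}$$

We need two more estimates. The entropy $\sum_af_a(v)\psi_a(v)$ is at most $\ln n\le H$. If $f_a(i)>0$, then $\psi_a(i)\le2\ln n+1/(n^2f_a(i))$. Since $q_a(e)\le f_a(i)$, this gives $\sum_aq_a(e)\psi_a(i)\le2Hq(e)+1/n$.

Multiply $in_a(v)=out_a(v)$ by $\psi_a(v)$, and sum over all $a$ and all $v\in S$. On the incoming side keep only the arcs of $\gamma(S)$, since the other terms are non-negative. By (9) and the two estimates,
$$\theta\sum_{e\in\gamma(S)}y_eq(e)\le(1+\theta)H\,y(\delta^{out}(S))+H\beta(S)+2H\,h(S)+\kappa\,d_y(S)/n.$$
Add the inequality $\theta\sum_{e\in\delta^{out}(S)}y_eq(e)\le\theta\,y(\delta^{out}(S))$. The left side becomes $(\theta/\kappa)h(S)=4H\,h(S)$. Since $(1+\theta)H+\theta\le2H$, we obtain (c). □

### 3.2. Tasks

For $\rho\in\mathbb R^V_+$ define
$$\partial\rho(v)=\chi_t(v)\rho(v)+\sum_{e=(v,j)}x_e\big(\rho(v)-\rho(j)\big)_+ .$$
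For $0\le k\le H$, let $\mathcal C_k$ be the polyhedral cone of non-negative triples $(y,\beta,\rho)$ with

$$(1-\theta)^{2k}\rho(i)x_e\le y_e\le(1+\theta)^{2k}\rho(i)x_e,\qquad e=(i,j)\in E, \tag{10}$$

$$\partial\rho\le M\beta, \tag{11}$$

$$(2^k-1)\,d_y\le n\beta. \tag{12}$$

A *task of level* $k\ge1$ is a triple $\tau=(u,y,\beta)$ such that $y$ is a $(\chi_u,\beta)$-flow and $(y,\beta,\rho)\in\mathcal C_k$ for some $\rho$. The only task of level $0$ is $(s,x,\chi_t)$, which satisfies (10)–(12) with $\rho\equiv1$. Every task has $|\beta|=1$.

**Proposition 3.** *Let $(u,y,\beta)$ be a task.*

*(a) $d_y(S)\le n\big(y(\delta^{out}(S))+\beta(S)\big)$ for all $S\subseteq V$.*

*(b) If $x$ fits $(w,W)$, then $w\cdot y\le2MW$.*

*Proof.* On level $0$, part (a) is (5) for $(w^0,W^0)$. On the other levels it follows from (12). For (b), let $S_b=\{v:\rho(v)>b\}$. By (10), (5) and (11),
$$w\cdot y\le2\int_0^\infty\sum_{e:\ tail(e)\in S_b}w_ex_e\,db\le2W\int_0^\infty\big(x(\delta^{out}(S_b))+\chi_t(S_b)\big)\,db=2W|\partial\rho|\le2MW.\qquad\square$$

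### 3.3. Dividing a task

We will execute a task as a sequence of tasks of the next level. To keep this sequence short, we divide the flow into two phases. Phase 1 loses flow wherever it is restarted, and phase 2 gains flow wherever it is restarted.

Let $\tau=(u,y,\beta)$ have level $k<H$. The linear system $LP(\tau)$ has non-negative variables $z\in\mathbb R^E$ and $\mu,\nu,R^1,R^2\in\mathbb R^V$. It also has a triple $(y^{a,p},\beta^{a,p},\rho^{a,p})\in\mathcal C_{k+1}$ for each $a\in V$ and $p\in\{1,2\}$. We use the abbreviations

$$y^1=\tfrac12(y-\theta z),\qquad\alpha^1=\tfrac12\chi_u,\qquad\beta^1=\tfrac12(\beta-\theta\nu+\theta\mu),$$

$$y^2=\tfrac12(y+\theta z),\qquad\alpha^2=\tfrac12(\chi_u+\theta\mu),\qquad\beta^2=\tfrac12(\beta+\theta\nu),$$

and $A^p=\alpha^p+R^p$. The constraints are

$$z\text{ is a }(\mu,\nu)\text{-flow},\qquad z\le y,\qquad\nu\le\beta, \tag{13}$$

$$y^{a,p}\text{ is an }(A^p(a)\chi_a,\ \beta^{a,p})\text{-flow},\qquad\sum_ay^{a,p}=y^p, \tag{14}$$

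$$R^1+R^2=16\mu. \tag{15}$$

By (13), $y^p$ is an $(\alpha^p,\beta^p)$-flow. Hence (14) implies

$$\sum_a\beta^{a,p}=\beta^p+R^p. \tag{16}$$

**Proposition 4.** *The system $LP(\tau)$ is feasible.*

*Proof.* Let $g(S)=y(\delta^{out}(S))+\beta(S)$, and let $\mathcal M$ be the polytope of all $\mu\ge0$ with $\mu(S)\le g(S)$ for every $S$. We first show that each $\mu\in\mathcal M$ extends to a solution of (13)–(14) with $\mu':=(R^1+R^2)/16\in\mathcal M$.

Choose $z$ and $\nu$ by (6), and let $\rho$ satisfy (10)–(12) for $\tau$. Put $R^0=2\beta+d_y/n$. For each $p$, apply Proposition 2 to $y^p$, regarded as an $(\alpha^p+R^0,\beta^p+R^0)$-flow. With the resulting $f_a$, $y^a$ and $h_a$, set
$$R^p=R^0+h,\qquad y^{a,p}=y^a,\qquad\beta^{a,p}=(\beta^p+R^0)f_a+h_a,\qquad\rho^{a,p}=\tfrac12\rho f_a.$$
Then (14) holds. We check that the triples lie in $\mathcal C_{k+1}$.

Condition (10) follows from Proposition 2(a) and $(1-\theta)y/2\le y^p\le(1+\theta)y/2$.

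For (11), we use the inequality $(bc-b'c')_+\le c(b-b')_++b(c-c')_+$ for non-negative numbers. We also use $y^p_e\ge(1-\theta)^{2k+1}\rho(v)x_e/2\ge\rho(v)x_e/4$ for $e=(v,j)$. These give
$$\partial\rho^{a,p}(v)\le\tfrac12f_a(v)\,\partial\rho(v)+2\sum_{e=(v,j)}y^p_e\big(f_a(v)-f_a(j)\big)_+\le M\beta(v)f_a(v)+Mh_a(v)\le M\beta^{a,p}(v).$$

For (12), note that $d_{y^a}\le\frac12(1+\theta)^2f_ad_y\le f_ad_y$. Therefore
$$n\beta^{a,p}\ge(2n\beta+d_y)f_a\ge(2^{k+1}-1)\,d_{y^a}.$$

Next we bound $R^p$. Proposition 3(a) gives $R^0(S)\le3g(S)$ and $d_{y^p}(S)/n\le g(S)$. In both phases, $y^p(\delta^{out}(S))+\beta^p(S)\le\frac12(1+\theta)g(S)\le g(S)$. Proposition 2(c) now yields $h(S)\le5g(S)$. Thus $R^p(S)\le8g(S)$, and $\mu'\in\mathcal M$.

Finally, consider all pairs $(\mu,\mu')\in\mathcal M\times\mathcal M$ that arise from solutions of (13)–(14). They form a polytope, being a bounded projection of a polyhedron. By the above, this polytope contains a sequence $(\mu_0,\mu_1),(\mu_1,\mu_2),\dots$. The two components of the average of the first $j$ pairs differ by $(\mu_j-\mu_0)/j$. Any limit point of these averages therefore has $\mu=\mu'$, which is (15). □

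Fix one solution of $LP(\tau)$ for each $\tau$. If $A^p(a)>0$, then
$$\tau^{a,p}=\big(a,\ y^{a,p}/A^p(a),\ \beta^{a,p}/A^p(a)\big)$$
is a task of level $k+1$. If $A^p(a)=0$, then $\beta^{a,p}=0$, and $y^{a,p}=0$ by (12).

### 3.4. The sampling procedure

The walk $Q$ consists of the arcs traversed when Algorithm 1 is run on the task of level $0$. The *children* of an execution are its direct recursive calls. On level $H$, its children are the arcs it traverses.

**Algorithm 1** Execution of a task $\tau=(u,y,\beta)$ of level $k$

```
procedure WALK(τ, k):
  v ← u
  if k = H then
     loop
        with probability β(v)/(β(v) + d_y(v)) return v
        choose e ∈ δ^out(v) with probability proportional to y_e
        traverse e, and set v ← head(e)
  else
     choose p ∈ {1,2} uniformly
     loop
        v ← WALK(τ^{v,p}, k+1)
        choose one action, with probability proportional to its weight:
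           if p = 1:  continue              weight R^1(v)
                      set p ← 2, continue   weight θμ(v)/2
                      return v              weight (β(v) − θν(v))/2
           if p = 2:  continue              weight R^2(v)
                      return v              weight (β(v) + θν(v))/2
```

**Proposition 5.** *The execution of a task $(u,y,\beta)$ ends at $v$ with probability $\beta(v)$, and traverses each arc $e$ exactly $y_e$ times in expectation. The number $N$ of its children satisfies*
$$\mathbb E N\le18,\qquad\Pr[N>j]\le19\exp\big(-j/(258H)\big)\quad\text{for all }j\ge0.$$

*Proof.* We use induction from level $H$ to level $0$. Node vectors are rows, and $0/0=0$.

On level $H$, (12) gives $\beta\ge d_y$. Hence the transition matrix $T$ of the walk has row sums at most $1/2$, which gives the bounds on $N$. The vector $A=\beta+d_y$ satisfies $A=\chi_u+AT$. So $A=\sum_j\chi_uT^j$ is the expected number of visits to each node, and the other claims follow.

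Let $k<H$. By induction, the starting nodes of the children in phase $p$ form a Markov chain with the substochastic matrix
$$T_p(a,v)=\frac{\beta^{a,p}(v)}{A^p(a)}\cdot\frac{R^p(v)}{\beta^p(v)+R^p(v)}.$$
By (16), $A^pT_p=R^p$, that is, $A^p=\alpha^p+A^pT_p$.

Put $\omega=\theta/32$. By (15), $\beta^1\ge\omega R^1$, so the row sums of $T_1$ are at most $1/(1+\omega)$. Likewise $\alpha^2\ge\omega R^2$, so $A^2T_2\le A^2/(1+\omega)$. In both phases, therefore,

$$|\alpha^pT_p^j|\le|A^pT_p^j|\le(1+\omega)^{-j}|A^p|,\qquad\text{and}\qquad A^p=\sum_{j\ge0}\alpha^pT_p^j. \tag{17}$$

Phase 1 is entered according to $\alpha^1$. By (17), $\tau^{a,1}$ is executed $A^1(a)$ times in expectation. By (16), the procedure then switches to phase 2 at $v$ with probability $\theta\mu(v)/2$. Hence phase 2 is entered according to $\alpha^2$, and $\tau^{a,2}$ is executed $A^2(a)$ times in expectation.

It follows that the expected traversal vector is $\sum_{a,p}y^{a,p}=y$. The probability of ending at $v$ is $\frac12(\beta-\theta\nu)(v)+\frac12(\beta+\theta\nu)(v)=\beta(v)$.

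Since $|\mu|=|\nu|\le1$, we have $\mathbb EN=|A^1|+|A^2|\le18$. Phase $p$ has more than $j$ children with probability $|\alpha^pT_p^j|$. Thus $\Pr[N>2j]\le18(1+\omega)^{-j}$ for integers $j\ge0$. The stated bound follows from $\ln(1+\omega)\ge1/(129H)$ and $18(1+\omega)\le19$. □

### 3.5. Proof of Theorem 1

Part (i) is Proposition 5 on level $0$.

*The tail bound.* Let $x$ fit $(w,W)$, and scale so that $W=1$. Give a task $\tau=(u,y,\beta)$ of level $k$ the value
$$val(\tau)=w\cdot y+18^{-k}.$$
Regard a traversed arc $e$ as an object of level $H+1$ with value $w_e$. All values are at most $2M+1$, by Proposition 3(b) and because $w_e\le1$ on the support of $x$.

Let $X$ be the total value of the children in one execution of $\tau$. Proposition 5 gives
$$\mathbb EX\le val(\tau),\qquad\Pr[X>b]\le19\exp(-b/\Lambda),\qquad\text{where }\Lambda=258H(2M+1)=O(H^3).$$
In particular, $\mathbb E\exp(X/(2\Lambda))\le20$. For a sufficiently large absolute constant $C_0$, put
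$$D=C_0H\Lambda,\qquad\zeta=\frac1{H+1},\qquad\eta=\frac{\zeta}{3D}.$$

If $X\le D$, then $X^2\exp(\eta X)\le2DX$. If $X>D$, we use $X^2\le128\Lambda^2\exp(X/(8\Lambda))$ and $\eta\le1/(8\Lambda)$ to get
$$X^2\exp(\eta X)\le128\Lambda^2\exp(-C_0H/4)\exp(X/(2\Lambda)).$$
By the choice of $C_0$, the expectation of the right side is at most $18^{-H}\le val(\tau)$. Hence $\mathbb E[X^2\exp(\eta X)]\le3D\,val(\tau)$. Since $\exp(b)\le1+b+b^2\exp(b)$ for $b\ge0$,

$$\mathbb E\exp(\eta X)\le\exp\big(\eta(1+\zeta)\,val(\tau)\big). \tag{18}$$

Let $Z_k$ be the total value of all objects of level $k$ in the whole run. Then $Z_0\le2$ and $Z_{H+1}=w(Q)$.

Fix $k\le H$, and list the executions of level $k$ in the order in which they occur. There are almost surely finitely many. Given the history up to the start of one of them, its course depends only on its task. By (18), the successive products of the factors $\exp(\eta X-\eta(1+\zeta)val(\tau))$ form a non-negative supermartingale. Fatou's lemma gives
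$$\mathbb E\exp\big(\eta(Z_{k+1}-(1+\zeta)Z_k)\big)\le1.$$
So $Y_k=(Z_{k+1}-(1+\zeta)Z_k)_+$ satisfies $\mathbb E\exp(\eta Y_k)\le2$. By convexity, $\mathbb E\exp\big(\eta\zeta\sum_{k=0}^HY_k\big)\le2$. On the other hand,
$$w(Q)\le(1+\zeta)^{H+1}\Big(Z_0+\sum_kY_k\Big)\le6+3\sum_kY_k.$$
Markov's inequality yields
$$\Pr\big[w(Q)>6+3\lambda/(\eta\zeta)\big]\le2\exp(-\lambda).$$
Here $1/(\eta\zeta)=3D(H+1)^2=O(\log^6n)$. Since (ii) is trivial for $\lambda\le\ln2$, the additive constant can be absorbed into $C$.

*The running time.* By Proposition 5, the expected number of calls and traversals is at most $\sum_{k\le H+1}18^k=n^{O(1)}$. It remains to bound the size of the numbers.

With an auxiliary variable for each positive part in (11), $LP(\tau)$ has polynomially many constraints and non-negative variables. Its coefficient matrix depends only on $G$, $x$ and $k$. The task itself appears only on the right-hand side. We take a vertex solution, computed by a fixed polynomial time algorithm.

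Suppose that $(y,\beta)$ is an integer vector divided by an integer, all of at most $\ell$ bits. By Cramer's rule, the vertex has such a representation with $\ell+\ell_0$ bits, where $\ell_0$ is polynomial in the size of $(G,x)$ and independent of $\ell$. The common denominator cancels on dividing by $A^p(a)$, so the same holds for the children, with a slightly larger $\ell_0$. The bit length thus grows additively over the $H$ levels and stays polynomial. □

## 4. Strength of the relaxations

### 4.1. Capacity inequalities

Let $\sigma^c_{ij}$ be the cost of a shortest $i-j$ path, ignoring the resources.

**Theorem 2.** *Let $x$ be a solution of the capacity relaxation, let $0<\varepsilon<1$, and let $\Delta=C\log^6n\cdot\ln(8m/\varepsilon)$.*

*(a) There is a convex combination $x'$ of $\Delta$-feasible paths with $(1-\varepsilon)x'\le x$.*

*(b) If no cycle has negative cost, there is a $\Delta$-feasible path $P$ with*
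$$c(P)-\sigma^c_{st}\le(1+\varepsilon)(c\cdot x-\sigma^c_{st}).$$
*In particular, $c(P)\le(1+\varepsilon)\,c\cdot x$ if $c\ge0$. For rational data, $P$ can be found in expected time polynomial in $1/\varepsilon$ and the size of the instance and of $x$.*

*Proof.* Let $P$ be obtained from the walk $Q$ of Theorem 1 by erasing cycles. Then $\Pr[e\in P]\le x_e$ and $w^r(P)\le w^r(Q)$. By the union bound, $P$ is $\Delta$-feasible with probability at least $1-\varepsilon/4$. Conditioning on this event gives (a).

For (b), use the reduced costs $c'_e=c_e+\sigma^c_{si}-\sigma^c_{sj}\ge0$ for $e=(i,j)$. We have $c'(P)=c(P)-\sigma^c_{st}$ and $\mathbb E\,c'(P)\le c'\cdot x=c\cdot x-\sigma^c_{st}$. By Markov's inequality, the cost bound fails with probability at most $1/(1+\varepsilon)\le1-\varepsilon/2$. Each sample therefore has both properties with probability at least $\varepsilon/4$, and both can be checked. □

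By Proposition 1, the theorem applies in particular to every point of $\bigcap_r\mathcal P^r$, where $\mathcal P^r$ is the convex hull of the elementary $s-t$ paths respecting resource $r$.

If the costs are integers, their loss can be removed.

**Corollary 2.** *Suppose that the costs are integers of absolute value at most $c_{\max}\ge1$, and no cycle has negative cost. If the capacity relaxation is feasible with optimum $c^*$, then there is an $O(\log^6n\cdot\log(mnc_{\max}))$-feasible path of cost at most $\lceil c^*\rceil$.*

*Proof.* Since $x(E)\le n$, we have $c^*-\sigma^c_{st}\le2nc_{\max}$. Theorem 2(b) with $\varepsilon=1/(2nc_{\max}+1)$ gives $c(P)<c^*+1$. □

The model of [8] also allows negative weights, provided that no cycle has negative weight. Let $\sigma^r_{ij}$ denote distances for $w^r$. We can first replace $w^r_e$ by $w^r_e+\sigma^r_{si}-\sigma^r_{sj}\ge0$ and $W^r$ by $W^r-\sigma^r_{st}$. A bound that becomes zero is enforced by arc deletion alone. For the capacity relaxation of the transformed instance, the guarantee reads $w^r(P)-\sigma^r_{st}\le\Delta(W^r-\sigma^r_{st})$.

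### 4.2. Precedence inequalities

A *diamond* consists of two *hubs* joined by internally disjoint *routes* of two arcs each. It has two routes unless stated otherwise. The weight of a route is placed on its first arc. A *chain* is a series composition of diamonds.

**Proposition 6.** *There are acyclic instances with $m=O(\sqrt n)$ in which (2), (3), all inequalities (7) and (8), and their reverse versions have a common solution, but every $s-t$ path exceeds some bound by a factor $\Omega(\sqrt n)$.*

*Proof.* Take $K\ge2$ disjoint chains of $K$ diamonds. Join $s$ to the first hub of each chain, and the last hub to $t$. In chain $j$, each upper route uses one unit of resource $2j-1$, and each lower route uses one unit of resource $2j$. All bounds equal $3$. Then $n=\Theta(K^2)$, and every $s-t$ path uses at least $K/2$ units of some resource.

Let $x$ send $1/K$ through each chain and $1/(2K)$ along each route. It satisfies (2) and (3). Each node other than $s$ and $t$ carries at most $1/K\le1/2$, so the left side of (8) is never positive.

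A set of arcs that lies on a path and meets at most three diamonds is extendable, since in the other diamonds any given resource can be avoided. In a cut precedence inequality, $F$ therefore contains all arcs of the cut that are reachable from $head(e)$. All the flow through $head(e)$ crosses these arcs, so (7) holds.

A non-extendable subpath meets at least four diamonds. Consider the first two hubs among its inner nodes. At each of them, the first arc of the unused route belongs to $F$. Thus $x(F)\ge1/K\ge x(B)$. The reverse inequalities follow in the same way. □

For $K>6$, this solution violates (4) on the node set of any one chain.

### 4.3. Limits of single-resource cuts

The next two examples show that the logarithms of $m$ and $1/\varepsilon$ in Theorem 2 are needed even for points of $\bigcap_r\mathcal P^r$.

**Example 2.** Take one chain of $K$ diamonds from $s$ to $t$, each with $K$ routes. For each of the $m=K^K$ paths, introduce a resource with bound $1$ that charges one unit on each route of that path. Let $x$ be uniform.

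For a given resource, $x$ splits into $K$ route-disjoint paths, the $j$-th of which uses the charged route in diamond $j$ only. Hence $x\in\bigcap_r\mathcal P^r$. Every path uses $K$ units of its own resource, so $\Delta\ge K=\Omega(\log m/\log n)$.

**Example 3.** Take a chain of $K\ge2$ diamonds with hubs $s=v_0,\dots,v_K$, and add the arcs $(v_j,t)$ for $j\ge1$. Upper routes use one unit of resource 1, lower routes use one unit of resource 2, and both bounds are $1$. Let $x$ be the flow with value $2^{-j}$ on each route of diamond $j$.

Give weight $2^{-j}$ to the path that takes $j-1$ lower routes, then one upper route, and then goes to $t$. Give weight $2^{-K}$ to the path with $K$ lower routes. These paths decompose $x$, so $x\in\mathcal P^1$. By symmetry, $x\in\mathcal P^2$.

Let $(v_K,t)$ have cost $0$, every other arc entering $t$ cost $1$, and the remaining arcs cost $0$. Then $c\cdot x=1-2^{1-K}$. For $\varepsilon=2^{1-K}$, a path of cost at most $(1+\varepsilon)\,c\cdot x<1$ must pass through all diamonds. Hence $\Delta\ge K/2=\Omega(\log(1/\varepsilon))$, although $n=O(K)$ and $m=2$.

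## 5. Conclusions

We have shown that a flow satisfying the capacity inequalities can be rounded without knowing the resources. As a result, cuts derived from one resource at a time reduce the worst-case violation of the bounds from polynomial to polylogarithmic. Among the classes considered here, the capacity inequalities achieve this and the precedence inequalities do not.

These are worst-case statements with large constants, and they make no prediction about the speed of Branch-and-Cut on benchmark instances. We do not claim that the exponent $6$ is optimal. In particular, it remains open whether the capacity relaxation attains the factor $O(\log n\log m)$ of the quasi-polynomial LP in [13].
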